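# CRITICAL POPULATION SIZES FOR ADAPTIVE MIXTURES OF IMPORTANCE SAMPLING SCHEMES

Claude

*Autonomous unpublished manuscript*

Population Monte Carlo is usually justified, and its kernels are usually tuned, in the limit of infinitely many particles. We ask how many particles it needs in order to stay accurate once it has been well started. For arbitrary targets and transition densities, the answer is the inverse square of a Hellinger affinity, up to an arbitrarily small change in the exponent, when both quantities are taken in the worst case over bounded changes of the target density. Doubly Rao–Blackwellized weights attain this size, and no multiple importance sampling weighting improves on it. For product models under vanishing perturbations, the critical exponent solves an entropic transport problem. For every target on $\mathbb R^d$ and every adaptively weighted mixture of $D$ fixed random walks, the long-run geometric mean of the estimates of the normalizing constant from $N$ particles is at most $ND(16/27)^{d/2}$ times the true value. For Gaussian targets, $(27/16)^{d/2}$ is the exact critical size on the exponential scale. It is reached by Gaussian steps with $4/3$ times the target covariance, whereas the Kullback criterion selects the factor $2$.

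## 1. Introduction.

1.1. *Finite populations.* A population Monte Carlo (PMC) algorithm [8] approximates a target $\pi$ by repeatedly resampling $N$ weighted points, moving them with a Markov kernel $Q$ and weighting them anew. Each iteration is an importance sampling experiment, so the algorithm can in principle be stopped at any time. Douc, Guillin, Marin and Robert [12] proved this as $N\to\infty$. For a mixture of $D$ kernels, they also gave an update of the mixture weights that minimizes

$$
\mathfrak K(\pi,Q)=\mathrm{KL}(\pi\otimes\pi\,\|\,\pi\otimes Q),\tag{1}
$$

where $(\pi\otimes Q)(dx,dy)=\pi(dx)Q(x,dy)$. The same criterion underlies the rule of using twice the target variance in sequential approximate Bayesian computation [3].

With $N$ finite, a feedback appears that this limit hides. Uneven weights leave few distinct parents, few parents make a poor proposal, and a poor proposal gives more uneven weights. We seek the population size at which this loop can be sustained. That size determines what a kernel should be tuned for. It also quantifies the curse of dimensionality, which the conclusion of [12] names as the main obstacle for the method.

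1.2. *Sample sizes in importance sampling.* Chatterjee and Diaconis [9] showed that a single importance sampling step with proposal $\nu$ needs about $\exp \mathrm{KL}(\pi\|\nu)$ points when the log-weights are concentrated; see also [2]. Bickel, Li and Bengtsson [6] studied the collapse of one step of the bootstrap filter. Sequential samplers that combine tempering with invariant MCMC moves can, in contrast, be stable at polynomial cost [5].

The weights of [12] can be improved by averaging the proposal density over all possible parents. This is the double Rao–Blackwellization of [15], related to the marginal particle filter [17] and to deterministic mixture PMC [13]. The theory of such population-based proposals [1, 10, 11] gives limit theorems and error bounds for large samples. To our knowledge, it does not locate a critical population size for the iterated scheme, and no exponential lower bound was known that holds for every target.

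1.3. *Results and plan.* The relevant quantity turns out to be the Hellinger affinity between the two measures in (1),

$$
\mathfrak A(\pi,Q)=\iint \pi(x)\sqrt{q(x,y)\pi(y)}\,\mu(dx)\mu(dy).\tag{2}
$$

We prove three results.

- For arbitrary models, the critical size is $\mathfrak A^{-2\pm\varepsilon}$, in the worst case over targets dominated by a constant multiple of $\pi$ (Theorem 5.1). No moment, mixing or concentration condition is needed.
- For product models on Polish spaces, in the worst case over vanishing perturbations of the target, the critical exponent is the value of a Schrödinger problem (Theorem 5.2).
- For kernels on $\mathbb R^d$ made of a nondegenerate drift and additive noise, an explicit exponential lower bound holds for every target, with no perturbation (Theorem 6.1). Gaussian targets attain it (Theorem 6.2).

The positive results assume a good initial proposal, much as optimal scaling results for MCMC assume a stationary start [19]. The negative results show that successive iterations cannot all be accurate. They allow any rule for updating the mixture weights.

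Section 2 describes the algorithms. Sections 3 and 4 give the mechanisms of collapse and survival, and Section 5 shows that they match. Section 6 treats random walks and Section 7 gives examples. The classical theorems that we use are stated in Appendix A.

## 2. Population Monte Carlo with general weights.

2.1. *The algorithm.* Let $(\Omega,\mathcal A,\mu)$ be a $\sigma$-finite measure space. We identify distributions with their $\mu$-densities. We are given a target $\pi$, an initial proposal $\nu_0$ and transition densities $q_1,\dots,q_D$. Let $\mathcal F_t$ be the history up to time $t$, with $\mathcal F_{-1}$ trivial. For weights $\omega_{i,t}$, set

$$
Z_t=\sum_{i=1}^N\omega_{i,t},\qquad \bar\omega_{i,t}=\omega_{i,t}/Z_t,
$$

with $\bar\omega_{i,t}=1/N$ if $Z_t=0$. We take $\pi$ normalized in the analysis, so $Z_t$ is the usual estimate of the normalizing constant divided by its true value.

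GENERAL $D$-KERNEL PMC ALGORITHM. At time $0$, draw $x_{1,0},\dots,x_{N,0}$ independently from $\nu_0$ and set $\omega_{i,0}=\pi(x_{i,0})/\{N\nu_0(x_{i,0})\}$. At time $t\ge1$:

(a) choose, as functions of $\mathcal F_{t-1}$, a probability vector $(\alpha^t_\ell)_{\ell\le D}$ and functions $\lambda^t_{j\ell}\ge0$ on $\Omega$ with $\sum_{j,\ell}\lambda^t_{j\ell}\le1$;

(b) independently for each $i\le N$, draw $(j,\ell)$ with probability $\bar\omega_{j,t-1}\alpha^t_\ell$, and then draw $x_{i,t}\sim q_\ell(x_{j,t-1},\cdot)$;

(c) give this point the weight

$$
\omega_{i,t}=\frac{\pi(x_{i,t})\,\lambda^t_{j\ell}(x_{i,t})}{N\,\bar\omega_{j,t-1}\,\alpha^t_\ell\,q_\ell(x_{j,t-1},x_{i,t})}.
$$

Step (c) is the general multiple importance sampling weighting of Veach and Guibas [22]. For $f\ge0$, it satisfies

$$
\mathbb E\Big[\sum_i\omega_{i,t}f(x_{i,t})\,\Big|\,\mathcal F_{t-1}\Big]\le\pi(f).\tag{3}
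$$

Write

$$
q^t=\sum_\ell\alpha_\ell^tq_\ell,\qquad \nu_t=\sum_j\bar\omega_{j,t-1}\,q^t(x_{j,t-1},\cdot).
$$

Given $\mathcal F_{t-1}$, the points $x_{i,t}$ are i.i.d. from $\nu_t$. Suitable choices of $\lambda^t$ give the three weight functions

$$
\frac{\pi}{Nq_\ell(x_{j,t-1},\cdot)},\qquad \frac{\pi}{Nq^t(x_{j,t-1},\cdot)},\qquad \frac{\pi}{N\nu_t}.
$$

These are the basic and the Rao–Blackwellized weights of [12], and the *doubly Rao–Blackwellized* weights of [15].

We compare the kernels in use with a fixed Markov kernel $Q$ of density $q$:

$$
c_-q\le q^t\le c_+q\quad\text{for all }t\ge1,\tag{A1}
$$

where $0\le c_-\le1\le c_+$. Set $N_\pm=c_\pm N$. Statements involving $N_+$ use only the upper inequality, and those involving $N_-$ use only the lower one.

A fixed mixture has $c_\pm=1$. Under arbitrary adaptation, the upper inequality holds with $q=D^{-1}\sum_\ell q_\ell$ and $N_+=ND$. If $\alpha^t_\ell\ge\alpha$ for all $t$, the lower one holds with $q=q_\ell$ and $N_-=\alpha N$. For $\pi(y)>0$, put

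$$
k(x,y)=q(x,y)/\pi(y),\qquad\text{so that}\qquad \int k(x,y)\,\pi(dy)\le1.
$$

2.2. *Accuracy and collapse.* We measure the error at time $t$ by

$$
\Delta_t=\sup_{|f|\le1}\mathbb E\Big|\sum_i\omega_{i,t}f(x_{i,t})-\pi(f)\Big|.
$$

The corresponding error of the self-normalized estimator is at most $2\Delta_t$.

A sequence of algorithms indexed by $d$ *collapses* if there are $T$ and $c>0$, independent of $d$, such that for large $d$

$$
\mathbb P\Big(\min_{t\le T}Z_t\ge e^{-cd}\Big)\le e^{-cd}.
$$

By Markov's inequality, this holds as soon as $\mathbb E\prod_{t=0}^T\sqrt{Z_t}$ is exponentially small in $d$ for some fixed $T\ge1$.

Define $m_t=N\nu_t/\pi$, with $m_t=\infty$ where $\pi=0$. This $\mathcal F_{t-1}$-measurable function is a local effective sample size. The doubly Rao–Blackwellized weights are $1/m_t(x_{i,t})$.

LEMMA 2.1. *Use doubly Rao–Blackwellized weights. Let $M>0$, let $G=\{m_t\ge M\}$ and let $f$ be bounded. Given $\mathcal F_{t-1}$, the sum $\sum_i\omega_{i,t}(f\mathbb I_G)(x_{i,t})$ has mean $\pi(f\mathbb I_G)$ and variance at most $\pi(f^2)/M$. Consequently,*

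$$
\Delta_t\le2\,\mathbb E\,\pi(m_t<M)+M^{-1/2}.\tag{4}
$$

PROOF. The terms are conditionally i.i.d. Their means add up to $\pi(f\mathbb I_G)$ and their second moments add up to $\pi(f^2\mathbb I_G/m_t)$. For $|f|\le1$, the set $G^c$ contributes at most $\pi(G^c)$ to the integral. By (3), it contributes at most the same amount to the conditional mean absolute value of the estimator. □

For these weights, collapse affects more than the normalizing constant. If $Z_t\le\varepsilon$, the whole population lies in $G=\{m_t\ge1/\varepsilon\}$. Chebyshev's inequality gives

$$
\mathbb P\big(Z_t\le\varepsilon,\ \pi(G)>\varepsilon+\varepsilon^{1/4}\big)\le\sqrt\varepsilon .
$$

A collapsed population is thus confined to a set of negligible target mass, determined before the population was drawn.

2.3. *The role of the Kullback criterion.* Criterion (1) does limit the algorithm for which it was designed.

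PROPOSITION 2.1. *With the Rao–Blackwellized weights of [12], for $t\ge1$,*

$$
\mathbb E\big[Z_{t-1}\min(Z_t,1)\big]\le(\pi\otimes\pi)\big(\min(1,N_+k)\big).
$$

PROOF. We have $\min(Z_t,1)\le\sum_i\min(\omega_{i,t},1)$. The conditional mean of this sum is at most $\sum_j\bar\omega_{j,t-1}\varphi(x_{j,t-1})$, where $\varphi(x)=\pi(\min(1,N_+k(x,\cdot)))$. Multiply by $Z_{t-1}$ and apply (3). □

For the model $(\pi^{\otimes d},Q^{\otimes d})$, the right-hand side tends to zero by the law of large numbers if $N_+\le e^{nd}$ with $n<\mathfrak K(\pi,Q)$. Two consecutive iterations then cannot both be accurate. We will see that double Rao–Blackwellization can work with exponentially fewer points.

## 3. The Hellinger operator.

Define

$$
Hf(x)=\int\sqrt{q(x,y)\pi(y)}\,f(y)\,\mu(dy)=\int\sqrt{k(x,y)}\,f(y)\,\pi(dy).
$$

Then $\mathfrak A(\pi,Q)=\pi(H1)$. On $L^2(\pi)$, the operator $H$ has Hilbert–Schmidt norm at most one, and is therefore compact. Let $\rho$ be its spectral radius.

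3.1. *A fractional moment inequality.* The next proof uses the fractional moment method, familiar from directed polymers [14]. The power $1/2$ is special here: a moment of order $s$ of the weights of the children is bounded by a moment of order $1-s$ of the weights of the parents.

THEOREM 3.1. *For every weighting and all integers $s,T\ge0$,*

$$
\mathbb E\Big[\prod_{t=s}^{s+T}\sqrt{Z_t}\,\Big|\,\mathcal F_{s-1}\Big]\le\sqrt N\,N_+^{T/2}\int\sqrt{\pi\nu_s}\;H^T1\,d\mu\le N_+^{(T+1)/2}\,\|H^T1\|_{L^2(\pi)}.\tag{5}
$$

*Moreover, almost surely,*

$$
\limsup_{T\to\infty}\Big(\prod_{t=0}^TZ_t\Big)^{1/T}\le N_+\rho^2.\tag{6}
$$

*Finally, $\rho<1$ unless $Q(x,\cdot)=\pi$ for $\pi$-almost every $x$.*

PROOF. For $f\ge0$, let $V_t(f)=\sum_i\sqrt{\omega_{i,t}}\,f(x_{i,t})$. For $t\ge1$, steps (b) and (c) give

$$
\mathbb E[V_t(f)|\mathcal F_{t-1}]=\sqrt N\int\sum_{j,\ell}\sqrt{\lambda^t_{j\ell}(y)\,\bar\omega_{j,t-1}\,\alpha^t_\ell\,q_\ell(x_{j,t-1},y)\,\pi(y)}\;f(y)\,\mu(dy).
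$$

The Cauchy–Schwarz inequality in $(j,\ell)$ yields

$$
\mathbb E[V_t(f)|\mathcal F_{t-1}]\le\sqrt N\int\sqrt{\pi\nu_t}\,f\,d\mu,\tag{7}
$$

which also holds for $t=0$. Applying it in $\ell$ alone, and then using (A1), yields

$$
\sqrt{Z_{t-1}}\;\mathbb E[V_t(f)|\mathcal F_{t-1}]\le\sqrt{N_+}\;V_{t-1}(Hf).\tag{8}
$$

Bound the last factor in (5) by $\sqrt{Z_{s+T}}\le V_{s+T}(1)$. Apply (8) at times $s+T,\dots,s+1$, and (7) at time $s$. This proves the first inequality. The second is Cauchy–Schwarz again.

Since $\|H^T\|^{1/T}\to\rho$, Markov's inequality and the Borel–Cantelli lemma give (6).

If $\rho=1$, then $H$ has a unit eigenvector $f$ whose eigenvalue has modulus one. Hence

$$
1\le\iint\sqrt{k(x,y)}\,|f(x)||f(y)|\,\pi(dx)\pi(dy)\le1 .
$$

Equality in Cauchy–Schwarz forces $k(x,y)=|f(x)|^2|f(y)|^2$. Integration in $y$ gives $|f|\le1$. Thus $|f|=1$ and $k=1$ almost everywhere. □

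3.2. *From the operator to the affinity.* A few favorably placed parents can make $\rho$ much larger than $\mathfrak A$. Removing them hardly changes the target.

PROPOSITION 3.1. *For $0<\delta\le1/2$, there is a set $E$ with $\pi(E)\ge1-\delta$ such that, for the target $\pi(\cdot|E)$, every $\nu_0$ and every weighting,*

$$
\mathbb E\prod_{t=0}^T\sqrt{Z_t}\le\sqrt N\,\Big(\frac{2N_+\,\mathfrak A(\pi,Q)^2}{\delta^2}\Big)^{T/2}.
$$

PROOF. Write $a=\mathfrak A(\pi,Q)$ and take $E=\{H1\le a/\delta\}$. Markov's inequality gives $\pi(E)\ge1-\delta$. The Hellinger operator of the new target is $H_Ef=H(f\mathbb I_E)/\sqrt{\pi(E)}$. By induction, $H_E^T1\le(\sqrt2\,a/\delta)^T$ on $E$. Now apply (5). □

## 4. The doubly Rao–Blackwellized algorithm.

In this section the weights are doubly Rao–Blackwellized. We show that a lower bound on $m_t$ is passed on to the next generation.

4.1. *Propagation of the local sample size.*

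LEMMA 4.1. *Let $A,B>0$ and $0<\eta\le1$ satisfy $N_-\ge AB/\eta^3$. Put $M=A/\eta^2$ and $e_t(x)=\mathbb P(m_t(x)<M)$. Let $\pi(z)>0$, and let $r\ge0$ satisfy $\pi(r)\le1$ and, $\pi$-almost everywhere,*

$$
r\le A,\qquad r\le B\,k(\cdot,z).
$$

*Then*

$$
e_{t+1}(z)\le1-\pi(r)+\pi(re_t)+2\eta.
$$

PROOF. Let $G=\{m_t\ge M\}$ and $U=\sum_i\omega_{i,t}(r\mathbb I_G)(x_{i,t})$. If $Z_t>0$, then

$$
m_{t+1}(z)\ge\frac{N_-}{Z_t}\sum_i\omega_{i,t}\,k(x_{i,t},z)\ge\frac{N_-U}{BZ_t}\ge\frac{MU}{\eta Z_t}.
$$

So $m_{t+1}(z)<M$ implies $U<\eta Z_t$, and therefore

$$
\mathbb I\{m_{t+1}(z)<M\}\le(1-U)_++\eta Z_t.
$$

This also holds if $Z_t=0$, because then $U=0$.

By Lemma 2.1, $U$ has conditional mean $\pi(r\mathbb I_G)\le1$ and conditional variance at most $A/M=\eta^2$. Hence

$$
\mathbb E(1-U)_+\le1-\mathbb E\,\pi(r\mathbb I_G)+\eta=1-\pi(r)+\pi(re_t)+\eta .
$$

Since $\mathbb EZ_t\le1$, the result follows. □

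4.2. *Survival along a coupling.*

PROPOSITION 4.1. *Let $A\ge1$ and $B>0$. Let $\gamma$ be a measure on $\Omega^2$ of mass at least $1-\delta$, with both marginals at most $\pi$, such that*

$$
\gamma\le A\,\pi\otimes\pi,\qquad\gamma\le B\,\pi\otimes Q.
$$

*If $\pi(\pi>B\nu_0)\le\delta$ and $N_-\ge AB/\eta^3$ with $0<\eta\le1$, then for all $t$,*

$$
\Delta_t\le2(t+1)(\delta+2\eta).
$$

Here $\gamma$ describes a parent and a useful child. About $A$ distinct parents are needed for a typical point to have a compatible parent, as in Wyner's covering argument [24]. About $B$ trials are needed to produce one useful child. The population must pay for the product of the two.

PROOF. Let $r=d\gamma/d(\pi\otimes\pi)$. Lemma 4.1 applies to $r(\cdot,z)$ for $\pi$-almost every $z$. Integrating in $z$ and using the bound on the first marginal, we get

$$
\pi(e_{t+1})\le\delta+\pi(e_t)+2\eta .
$$

On $\{\pi\le B\nu_0\}$ we have $m_0\ge N/B\ge M$, so $\pi(e_0)\le\delta$. Thus $\pi(e_t)\le(t+1)\delta+2t\eta$. Apply (4), noting that $M^{-1/2}\le\eta$. □

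## 5. The critical population size.

5.1. *Arbitrary models.* The affinity (2) alone cannot give a sufficient population size. If $Q(x,\cdot)=\pi(\cdot|E)$ with $\pi(E)=1/2$, then $\mathfrak A=2^{-1/2}$, but half of the target is never visited. For $L\ge1$, we therefore define

$$
\mathfrak A_L=\inf\{\mathfrak A(\pi',Q):\ \pi'\text{ a probability density},\ \pi'\le L\pi\}.
$$

Such targets arise by conditioning on an event of probability at least $1/L$, or by changing a prior by a bounded factor.

THEOREM 5.1. *Let $0<\varepsilon<1$ and let $T\ge2/\varepsilon$ be an integer. There is a constant $C$, depending only on $\varepsilon$ and $T$, such that the following hold for every state space, every $(\pi,Q)$ and every $L\ge1$.*

(i) *If $N_-\ge C\,\mathfrak A_{CL}^{-2-\varepsilon}$, then for every target $\pi'\le L\pi$ and every $\nu_0\ge\varepsilon\pi'$, the doubly Rao–Blackwellized algorithm satisfies $\max_{t\le T}\Delta_t\le\varepsilon$.*

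(ii) *If $N_+<(\varepsilon^2/8)\,\mathfrak A_L^{-2+\varepsilon}$, there is a target $\pi'\le2L\pi$ for which every $\nu_0$ and every weighting give*

$$
\mathbb P\Big(\min_{t\le T}Z_t\ge\varepsilon\Big)\le\varepsilon .
$$

To see that the two parts match, consider any sequence of models indexed by $d$, with $c_\pm=1$, and put

$$
\mathfrak h=\sup_L\,\limsup_{d\to\infty}\,-\frac2d\log\mathfrak A_L .
$$

If $n>\mathfrak h$, then $e^{nd}$ particles eventually give the conclusion of (i) for every fixed $L$, $T$ and $\varepsilon$. If $n<\mathfrak h$, the conclusion of (ii) holds along a subsequence for some fixed $L$, $T$ and $\varepsilon$.

The difficulty in (i) is that a large affinity only provides many good transitions, whereas survival needs long chains of transitions of comparable strength. We find these chains by a labeling argument in the spirit of Seidenberg's proof of the Erdős–Szekeres theorem [20].

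PROOF OF THEOREM 5.1. For (ii), choose $\pi_1\le L\pi$ whose affinity $a$ satisfies $8N_+a^{2-\varepsilon}\le\varepsilon^2$. Proposition 3.1, applied to $\pi_1$ with $\delta=1/2$, gives a target $\pi'\le2L\pi$ with

$$
\mathbb E\prod_{t=0}^T\sqrt{Z_t}\le(8N_+)^{(T+1)/2}a^T\le(8N_+a^{2-\varepsilon})^{(T+1)/2}\le\varepsilon^{T+1}.
$$

The middle inequality uses $a\le1$ and $\varepsilon(T+1)\ge2$. Markov's inequality bounds the probability in (ii) by $\varepsilon^{(T+1)/2}\le\varepsilon$.

For (i), any density dominated by $C\pi'$ is dominated by $CL\pi$. We may therefore assume $L=1$ and $\pi'=\pi$. Set

$$
\Lambda=\lceil4/\varepsilon\rceil,\qquad\delta=\frac\varepsilon4,\qquad\eta=\frac{\varepsilon}{10T},\qquad C_0=\frac{T^\Lambda}{\delta},\qquad C=\Lambda^2\eta^{-3}\big(4C_0^{3/2}\big)^3 .
$$

Let $a=C_0^{-3/2}\mathfrak A_{C_0}$. Since $C\ge C_0$, the hypothesis implies $0<a\le1$ and

$$
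N_-\ge\Lambda^2\eta^{-3}(4/a)^{2+4/\Lambda}.\tag{9}
$$

*Step 1: reduction to $\Lambda$ levels.* If $\pi(E)\ge1/C_0$, then

$$
\iint_{E\times E}\sqrt k\;d\pi\,d\pi=\pi(E)^{3/2}\,\mathfrak A(\pi(\cdot|E),Q)\ge a .
$$

The region $\sqrt k<a/4$ contributes at most $a/4$. So does the region $\sqrt k\ge4/a$, because $(\pi\otimes\pi)(k)\le1$. Put

$$
R=(4/a)^{2/\Lambda},\qquad\kappa_i=(a/4)R^{i-1},
$$

so that $\kappa_{\Lambda+1}=4/a$. Every such $E$ then satisfies

$$
\sum_{i=1}^\Lambda\kappa_{i+1}\,(\pi\otimes\pi)\big((E\times E)\cap\{\sqrt k\ge\kappa_i\}\big)\ge\frac a2.\tag{10}
$$

*Step 2: most points end a long chain at some level.* For $i\le\Lambda$, let $A_i=\Lambda R^i$. Define $W_{i,0}=\{\pi>0\}$ and

$$
W_{i,t+1}=\Big\{z\in W_{i,0}:\ \pi\big\{x\in W_{i,t}:\sqrt{k(x,z)}\ge\kappa_i\big\}\ge1/A_i\Big\}.
$$

These sets are measurable and, by induction, decrease with $t$. We claim that $W=\bigcup_iW_{i,T}$ has $\pi(W)\ge1-\delta$.

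Suppose not. Label each $z\in\{\pi>0\}\setminus W$ by the vector with coordinates

$$
\tau_i(z)=\max\{t:z\in W_{i,t}\}\in\{0,\dots,T-1\}.
$$

There are at most $T^\Lambda$ labels, so some label $(\tau_i)$ is shared by a set $E$ with $\pi(E)\ge1/C_0$. For every $i$, the set $E$ is contained in $W_{i,\tau_i}$ and disjoint from $W_{i,\tau_i+1}$. Hence

$$
\pi\big\{x\in E:\sqrt{k(x,z)}\ge\kappa_i\big\}<1/A_i\qquad\text{for all }z\in E .
$$

The left-hand side of (10) is then at most $\sum_i\kappa_{i+1}/A_i=a/4$, a contradiction.

*Step 3: each level sustains itself.* Put

$$
B_i=A_i/\kappa_i^2=\Lambda R^{\Lambda+2-i}\ge1,\qquad M_i=A_i/\eta^2 .
$$

We have $A_iB_i=\Lambda^2(4/a)^{2+4/\Lambda}$, so (9) gives $N_-\ge A_iB_i/\eta^3$. We show by induction on $t$ that

$$
\mathbb P(m_t(z)<M_i)\le2t\eta\qquad\text{for all }z\in W_{i,t}.\tag{11}
$$

At time zero, $m_0\ge\varepsilon N\ge\eta N_-/B_i\ge M_i$. For $z\in W_{i,t+1}$, let $r$ be the indicator of $\{x\in W_{i,t}:\sqrt{k(x,z)}\ge\kappa_i\}$ divided by the $\pi$-measure of that set. Then $\pi(r)=1$, $r\le A_i$ and $r\le B_ik(\cdot,z)$. Lemma 4.1 gives (11) at time $t+1$.

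Since $M_i\ge\eta^{-2}$, Steps 2 and 3 give $\mathbb E\,\pi(m_t<\eta^{-2})\le\delta+2T\eta$ for $t\le T$. By (4),

$$
\Delta_t\le2\delta+(4T+1)\eta\le\varepsilon .\qquad\square
$$

5.2. *Product models.* For products, the exponent can be computed and vanishing perturbations suffice. Let $\Pi$ be the set of couplings of $\pi$ with itself, and define

$$
\mathfrak S(\pi,Q)=\inf_{\gamma\in\Pi}\big\{\mathrm{KL}(\gamma\|\pi\otimes\pi)+\mathrm{KL}(\gamma\|\pi\otimes Q)\big\}.\tag{12}
$$

This is a Schrödinger, or entropic transport, problem [18]. Criterion (1) is the value of its objective at the independent coupling, so $\mathfrak S\le\mathfrak K$.

THEOREM 5.2. *Let $\Omega$ be Polish. Run the algorithm on $\Omega^d$, with $Q^{\otimes d}$ as the kernel in (A1), and fix $n>0$.*

(i) *Suppose that $n>\mathfrak S(\pi,Q)$, $N_-\ge e^{nd}$ and $\nu_0=\pi^{\otimes d}$. For all targets $\pi_d$ with $\|\pi_d-\pi^{\otimes d}\|_{\mathrm{TV}}\to0$, the doubly Rao–Blackwellized algorithm has $\Delta_t\to0$ for every fixed $t$.*

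(ii) *Suppose that $n<\mathfrak S(\pi,Q)$ and $N_+\le e^{nd}$. There are targets $\pi_d$ with $\|\pi_d-\pi^{\otimes d}\|_{\mathrm{TV}}\to0$ for which the algorithm collapses, for every $\nu_0$ and every weighting.*

(iii) *Suppose that $n<-2\log\rho$ and $N_+\le e^{nd}$, where $\rho$ refers to $(\pi,Q)$. Then the same collapse occurs for the target $\pi^{\otimes d}$ itself.*

PROOF. (i) Choose $\gamma_1\in\Pi$ and $\varepsilon>0$ such that its two divergences in (12), denoted by $I$ and $K$, satisfy $I+K+5\varepsilon\le n$. Set

$$
A=e^{d(I+\varepsilon)},\qquad B=e^{d(K+\varepsilon)},\qquad\eta=e^{-\varepsilon d}.
$$

Restrict $\gamma_1^{\otimes d}$ to the set where its densities relative to $(\pi\otimes\pi)^{\otimes d}$ and $(\pi\otimes Q)^{\otimes d}$ are at most $A$ and $B$, respectively. By the law of large numbers, the remaining mass tends to one.

Multiply this measure by $w(x)w(y)$, where $w=\min(1,\pi_d/\pi^{\otimes d})$. This removes mass at most $2\|\pi_d-\pi^{\otimes d}\|_{\mathrm{TV}}$. The result satisfies the marginal and domination conditions of Proposition 4.1 for the target $\pi_d$. Once $B\ge2$, we also have

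$$
\pi_d(\pi_d>B\nu_0)\le2\|\pi_d-\pi^{\otimes d}\|_{\mathrm{TV}}.
$$

Proposition 4.1 therefore applies with $\delta\to0$.

(ii) Choose $\varepsilon>0$ with $s=n+8\varepsilon<\mathfrak S$, and let $\Gamma=\sqrt k\,\pi\otimes\pi$. Lemma A.1 gives bounded functions $\varphi,\psi$ with $\pi(\varphi)=\pi(\psi)=0$ and

$$
\iint e^{\varphi(x)+\psi(y)}\,\Gamma(dx,dy)\le e^{-s/2}.
$$

Let $E$ be the set of $x\in\Omega^d$ with $\sum_i\varphi(x_i)\ge-\varepsilon d$ and $\sum_i\psi(x_i)\ge-\varepsilon d$. Then $\pi^{\otimes d}(E)\to1$ and $\Gamma^{\otimes d}(E\times E)\le e^{2\varepsilon d-sd/2}$. For large $d$, the affinity of $\pi^{\otimes d}(\cdot|E)$ is thus at most $2e^{2\varepsilon d-sd/2}$.

Apply Proposition 3.1 to this target with $\delta=e^{-\varepsilon d}$. It gives $\pi_d$ such that $\|\pi_d-\pi^{\otimes d}\|_{\mathrm{TV}}\to0$ and

$$
\mathbb E\prod_{t=0}^T\sqrt{Z_t}\le e^{nd/2}\big(8e^{-2\varepsilon d}\big)^{T/2}.
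$$

This is exponentially small for any fixed $T>n/(2\varepsilon)$.

(iii) The last bound in (5) is at most $(e^{n(T+1)/2}\|H^T\|)^d$. The quantity in parentheses is less than one for large $T$. □

Parts (i) and (iii) imply $-2\log\rho\le\mathfrak S$. For the unperturbed target, they locate the critical exponent between these two numbers, and identify it whenever they agree.

## 6. Random walk kernels.

6.1. *A lower bound for every target.* Let $\Omega=\mathbb R^d$ with Lebesgue measure, and assume

$$
q(x,y)=g(y-\Phi(x)),\qquad|\det\nabla\Phi|\ge J^d,\tag{A2}
$$

where $g$ is any probability density, $\Phi$ is injective and $C^1$, and $J>0$. Random walks have $J=1$. The Langevin drift $x-\tau\nabla V(x)$, with $\nabla^2V\preceq\beta I$ and $\tau\beta<1$, has $J=1-\tau\beta$.

Let $\theta\in(0,1/2)$ be the unique solution of the first equation below, and define $b$ by the second:

$$
J^2=\frac{4\theta(1-\theta)}{1-4\theta^2},\qquad b=(1-\theta)\sqrt{\frac{1+2\theta}{1-2\theta}}.\tag{13}
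$$

We have $b>1$, since $b^2=(1-3\theta^2+2\theta^3)/(1-2\theta)$. For $J=1$, these formulas give $\theta=1/4$ and $b=\sqrt{27/16}$. Put $1/p=1/2-\theta$ and $1/p'=1/2+\theta$. Below, $\|\cdot\|_p$ is the Lebesgue norm.

THEOREM 6.1. *Under (A2), the following hold for every target density and every weighting.*

(i) *For all $s,T\ge0$,*

$$
\mathbb E\Big[\prod_{t=s}^{s+T}\sqrt{Z_t}\,\Big|\,\mathcal F_{s-1}\Big]\le\sqrt N\,\|\sqrt{\nu_s}\|_p\,\|\sqrt\pi\|_{p'}\,(N_+b^{-d})^{T/2}.\tag{14}
$$

(ii) *Whether or not these norms are finite, $\rho^2\le b^{-d}$. In particular, for any adaptively weighted mixture of $D$ fixed random walks, almost surely,*

$$
\limsup_{T\to\infty}\Big(\prod_{t=0}^TZ_t\Big)^{1/T}\le ND\Big(\frac{16}{27}\Big)^{d/2}.
$$

(iii) *Fix $J$ and $b_0<b$. If $\pi$ is log-concave, $\|\nu_0\|_\infty\le\|\pi\|_\infty$ and $N_+\le b_0^d$, the algorithm collapses as $d\to\infty$, with $T$ and $c$ depending only on $J$ and $b_0$.*

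For instance, take $d=100$ and $ND=10^6$. The long-run geometric mean of the estimates is then less than $5\times10^{-6}$ times the true constant, whatever the target and the random walks. For $s\ge1$, convexity gives $\|\sqrt{\nu_s}\|_p\le\sqrt{c_+}\,\|\sqrt g\|_p$, so (14) controls all later windows of iterations uniformly.

PROOF. (i) Write $\Phi_\#f$ for the density of the image of $f(x)\,dx$ under $\Phi$. Define

$$
h_0=\sqrt{\nu_s},\qquad h_{t+1}=\sqrt g*\Phi_\#(\sqrt\pi\,h_t).
$$

Tonelli's theorem gives $\int\sqrt\pi\,h_t\,Hf=\int\sqrt\pi\,h_{t+1}f$ for $f\ge0$. Hence

$$
\int\sqrt{\pi\nu_s}\,H^T1=\int\sqrt\pi\,h_T\le\|\sqrt\pi\|_{p'}\|h_T\|_p.\tag{15}
$$

Let $1/v=1-\theta=1/2+1/p$. A change of variables and Hölder's inequality give

$$
\|\Phi_\#(\sqrt\pi\,h)\|_v\le J^{-d\theta}\|\sqrt\pi\,h\|_v\le J^{-d\theta}\|h\|_p .
$$

Since $\|\sqrt g\|_2=1$, the sharp Young inequality (Theorem A.1) yields

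$$
\|h_{t+1}\|_p\le(J^{-\theta}C_vC_{p'})^d\,\|h_t\|_p,
$$

where

$$
C_v^2=\frac{\theta^\theta}{(1-\theta)^{1-\theta}},\qquad C_{p'}^2=\frac{(1/2-\theta)^{1/2-\theta}}{(1/2+\theta)^{1/2+\theta}}.
$$

Substituting $J^2=\theta(1-\theta)/\{(1/2-\theta)(1/2+\theta)\}$, we find $J^{-2\theta}C_v^2C_{p'}^2=1/b$. Thus

$$
\|h_{t+1}\|_p\le b^{-d/2}\|h_t\|_p.\tag{16}
$$

Combining (5), (15) and (16) proves (14).

(ii) The bound on $\rho$ follows from (16) by a truncation, given in Appendix B. Then apply (6) with $N_+=ND$.

(iii) Take the upper semicontinuous version of $\pi$, with a mode at $x_0$, and let $u=p'/2\in(1/2,1)$. Log-concavity gives

$$
\pi\big(ux+(1-u)x_0\big)\ge\pi(x)^u\,\|\pi\|_\infty^{1-u}.
$$

Integrating in $x$, we get $\int\pi^u\le u^{-d}\|\pi\|_\infty^{u-1}$, so $\|\sqrt\pi\|_{p'}\le2^d\|\pi\|_\infty^{-\theta}$. Also $\|\sqrt{\nu_0}\|_p\le\|\nu_0\|_\infty^\theta$. For $s=0$, the bound (14) is therefore at most $\{2\sqrt b\,(b_0/b)^{T/2}\}^d$, which is exponentially small for large $T$. □

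The proof of (14) treats one iteration at a time. It remains valid for a deterministic sequence of targets $\pi_t$, with $\pi_{s+T}$ on the right-hand side, so it also covers tempering.

6.2. *Sharpness and optimal scaling.*

THEOREM 6.2. *Fix $J>0$ and $b_1>b$. Let $\pi=\mathcal N(0,\Sigma)$ and*

$$
Q(x,\cdot)=\mathcal N(Jx,\sigma^2\Sigma),\qquad\sigma^2=\frac1{1-4\theta^2}.
$$

*Suppose that $\pi\le\sigma^d\nu_0$, as is the case for $\nu_0=\pi$ and for $\nu_0=Q(0,\cdot)$. If $N_-\ge b_1^d$, there is $c>0$ such that, for large $d$ and all $t$, the doubly Rao–Blackwellized algorithm satisfies*

$$
\Delta_t\le(t+1)e^{-cd}.
$$

For a Gaussian target and either of these initial proposals, the transition is therefore sharp on the exponential scale. Below $b^d$, every kernel satisfying (A2) and every weighting lead to collapse in a bounded number of iterations. Above $b^d$, one explicit algorithm stays accurate for exponentially many iterations. For random walks, $\sigma^2=4/3$.

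PROOF. By a linear change of variables, take $\Sigma$ to be the identity, so that the model is a product. Let $\gamma_1$ be the law of two standard normal variables $(X,Y)$, jointly normal with correlation $\varrho>0$, where

$$
\varrho^2=\frac{\theta(1-2\theta)}{(1-\theta)(1+2\theta)}.
$$

From (13),

$$
1-\varrho^2=\frac1{(1-\theta)(1+2\theta)},\qquad J\varrho=\frac{2\theta}{1+2\theta},\qquad\mathbb E(Y-JX)^2=1+J^2-2J\varrho=\sigma^2 .
$$

The two divergences in (12) are thus $I=-\frac12\log(1-\varrho^2)$ and $K=I+\log\sigma$. Their sum is $\log\{\sigma/(1-\varrho^2)\}=\log b$.

Repeat the proof of Theorem 5.2(i) with $n=\log b_1$ and no perturbation. The two log-densities are quadratic functions of $(X,Y)$, so they have exponential moments near zero. Chernoff's bound makes the discarded mass $\delta$ exponentially small. The initial condition holds because $B\ge\sigma^d$. Proposition 4.1 concludes the proof. □

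## 7. Illustrations.

EXAMPLE 1. Let $\pi=\mathcal N(0,1)$ and $Q(x,\cdot)=\mathcal N(x,\sigma^2)$, and define $\beta>0$ by $\sigma^2\beta(1+\beta)=1$. A Gaussian integral shows that $e^{-\beta x^2/4}$ is an eigenfunction of $H$. It is strictly positive, so its eigenvalue is $\rho$ by the Krein–Rutman theorem. This gives

$$
\rho^{-2}=\frac{(1+\beta)^{3/2}}{2\sqrt\beta},
$$

whose unique minimum is at $\beta=1/2$, that is, at $\sigma^2=4/3$. On the other hand, $\mathfrak K=\frac12(\log\sigma^2+2/\sigma^2-1)$ is smallest at $\sigma^2=2$. Table 1 collects the consequences of Proposition 2.1 and Theorems 5.2(iii) and 6.2.

TABLE 1. *Exponential order of the population size for a $d$-dimensional Gaussian target and Gaussian steps*

| Weights | Variance factor $\sigma^2$ | Population size |
|---|---|---|
| Rao–Blackwellized as in [12] | any | at least $2^{d/2}\approx1.414^d$ |
| Any | $2$ | at least $\{(2+\sqrt3)/\sqrt8\}^d\approx1.319^d$ |
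| Doubly Rao–Blackwellized | $4/3$ | exactly $(27/16)^{d/2}\approx1.299^d$ |

EXAMPLE 2. Let $\pi$ be uniform on $\{0,1\}$, and let $Q$ flip the state with probability $u\in(0,1)$. Then $H$ is symmetric, $H1$ is constant, and the normalized measure $\sqrt k\,\pi\otimes\pi$ belongs to $\Pi$. Hence

$$
-2\log\rho=\mathfrak S=-\log\Big(\tfrac12+\sqrt{u(1-u)}\Big),\qquad\mathfrak K=-\log\Big(2\sqrt{u(1-u)}\Big).
$$

Theorem 5.2 gives the exact exponent for the unperturbed target. As $u\to0$, it tends to $\log2$, whereas the Kullback criterion diverges.

EXAMPLE 3. Gibbs-type proposals are suggested in [12] for large problems. Let $\pi$ be a bivariate normal law with nonzero correlation, and let $Q$ be one sweep of its Gibbs sampler. Then $Q(x,\cdot)\ne\pi$, so $\rho<1$ by Theorem 3.1. On $d$ independent copies of this model, every weighting needs exponentially many particles, by Theorem 5.2(iii). The Gibbs sampler itself, started at the origin, converges in $O(\log d)$ sweeps.

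## 8. Conclusion and perspectives.

A population has to approximate the target and also supply enough distinct parents for the next generation. The Hellinger affinity accounts for both requirements, and in the sense of Theorem 5.1 it determines the population size. Since $\mathfrak A_L$ is concave in the mixture weights, choosing them remains a concave maximization problem, as in [12]. An efficient update for this criterion is still to be found.

Several questions remain open. We have not determined the exponent of an unperturbed product target when $-2\log\rho<\mathfrak S$, nor the size needed to recover from an arbitrary start. Our lower bounds do not cover Metropolis corrections, resampling with clipped weights, or kernels whose covariance is freely fitted to the population. Theorem 6.1 shows that some departure from the scheme of Section 2 is necessary for a random walk population of polynomial size to stay accurate in high dimension.

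## APPENDIX A: CLASSICAL RESULTS

THEOREM A.1 (Beckner [4], Brascamp and Lieb [7]). *Let $u,v,p\in(1,\infty)$ satisfy $1/u+1/v=1+1/p$. Put $C_u^2=u^{1/u}/(u')^{1/u'}$, where a prime denotes the conjugate exponent. Then, on $\mathbb R^d$,*

$$
\|f*h\|_p\le(C_uC_vC_{p'})^d\,\|f\|_u\|h\|_v .
$$

We use it with $u=2$, for which $C_2=1$.

THEOREM A.2 ([16], Section IV.3.5). *If bounded operators $H_n$ converge in norm to a compact operator $H$, every nonzero eigenvalue of $H$ is a limit of eigenvalues of $H_n$. In particular, $\rho(H)\le\liminf_n\rho(H_n)$.*

The next lemma is the usual duality for the Schrödinger problem, in the form that we need.

LEMMA A.1. *Let $\Omega$ be Polish, $\Gamma=\sqrt k\,\pi\otimes\pi$ and $s<\mathfrak S(\pi,Q)$. There are bounded functions $\varphi,\psi$ with $\pi(\varphi)=\pi(\psi)=0$ and $\iint e^{\varphi(x)+\psi(y)}\,\Gamma(dx,dy)\le e^{-s/2}$.*

PROOF. We may assume $\Gamma\neq0$. The objective in (12) equals $2\,\mathrm{KL}(\gamma\|\Gamma)$. By the Donsker–Varadhan formula,

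$$
\mathrm{KL}(\gamma\|\Gamma)=\sup_{f\in C_b(\Omega^2)}\{\gamma(f)-\log\Gamma(e^f)\}.
$$

The set $\Pi$ is convex and weakly compact. The expression in braces is continuous and affine in $\gamma$, and continuous and concave in $f$. Sion's minimax theorem [21] therefore gives $f\in C_b(\Omega^2)$ with

$$
\inf_{\gamma\in\Pi}\gamma(f)-\log\Gamma(e^f)>s/2 .
$$

By Kantorovich duality ([23], Theorem 5.10), this infimum is the supremum of $\pi(\varphi)+\pi(\psi)$ over bounded continuous pairs with $\varphi(x)+\psi(y)\le f(x,y)$. Choose a nearly optimal pair and subtract the means. □

## APPENDIX B: PROOF OF THEOREM 6.1(ii)

Let $g_n=\min(g,n)$ and $\pi_n=\pi\,\mathbb I\{|x|\le n\}$. Define, on $L^2(\pi)$,

$$
H_nf(x)=\int\sqrt{g_n(y-\Phi(x))\,\pi_n(y)}\,f(y)\,dy .
$$

By dominated convergence, $H_n\to H$ in Hilbert–Schmidt norm.

Take nonnegative $u,f$ of norm one in $L^2(\pi)$, and set

$$
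h_1=\sqrt{g_n}*\Phi_\#(\pi u),\qquad h_{t+1}=\sqrt{g_n}*\Phi_\#(\sqrt{\pi_n}\,h_t).
$$

As in (15),

$$
\pi(u\,H_n^Tf)=\int\sqrt{\pi_n}\,f\,h_T\le\|\sqrt{\pi_n}f\|_{p'}\,\|h_T\|_p .
$$

Since $p'<2$ and $\pi_n$ has bounded support, the first factor is bounded by a constant independent of $f$. Since $\pi(u)\le1$, we have $\|h_1\|_p\le\|\sqrt{g_n}\|_p<\infty$. Inequality (16) still holds, because $g_n\le g$ and $\pi_n\le\pi$.

The kernel of $H_n$ is nonnegative, so these bounds give $\|H_n^T\|\le K_n\,b^{-d(T-1)/2}$, with $K_n<\infty$ independent of $T$. Hence $\rho(H_n)\le b^{-d/2}$, and Theorem A.2 gives $\rho\le b^{-d/2}$. □
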